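\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\brho}{\boldsymbol\rho}

\begin{document}

\title{Optimal Caching, User Association and Backhaul Batching in Heterogeneous Networks with Per-File Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless backhaul makes small cells cheap to deploy, but each file fetched by a pico base station (BS) then costs macro air time. Cui, Lai, Hanly and Whiting found the static caching and user association that minimize the total air time when every relayed request pays for its own fetch. We keep their network model (Poisson requests, disjoint pico cells, point-to-point links, a no-ties condition on the rates, and no contention delay) and let requests wait in order to share fetches. For every bound $D\ge0$ on the mean waiting time, we determine the exact minimum total time over all causal policies with per-file access. This means that a pico BS sends a user only functions of the requested file. Cache replacement, and coding in the caches and on the backhaul, are arbitrary. An optimal policy caches the most popular files and associates users through nested serving regions that grow with the number of waiting requests. The earlier solution is the case $D=0$, and outside two degenerate cases it is strictly improved for every $D>0$. If per-file access is not required, our solution remains optimal at $D=0$ and optimal up to $o(1/D)$ as $D\to\infty$. An example shows that it can then be beaten at intermediate $D$.
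\end{abstract}

\section{Introduction}

Heterogeneous wireless networks (Hetnets) carry growing mobile traffic by placing low-power pico base stations (BSs) inside a macro cell. The pico BSs can transmit at the same time, and Hanly, Liu and Whiting \cite{HLW} determined how to divide time and users between the two tiers so as to exploit this reuse. When the backhaul is wireless, part of the gain is lost, because the macro BS must first send the data to the pico BSs.

Caches recover some of this loss. If cells overlap, cache placement is NP-hard \cite{Femto,Dehghan}. For disjoint pico cells, Cui, Lai, Hanly and Whiting \cite[Theorem 1]{CLHW} solved the joint caching and association problem. Each pico BS stores the most popular files and has two serving regions, one for cached files and a smaller one for uncached files. Their optimization ranges over static uncoded policies, and it charges a separate backhaul transfer to every relayed request. However, a pico BS that holds several requests for one file needs to fetch it only once. It can also change its cache over time, and it can store and receive coded data.

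Sharing a transfer among waiting requests is an old idea in video delivery \cite{Dan} and in batch service queues \cite{Deb}. Zhou, Cui and Tao \cite{Zhou1,Zhou2} study multicast scheduling with given cache contents, and prove switching and threshold properties of the optimal policy. Niesen and Maddah-Ali \cite{NM} design coded multicast schemes under delay constraints. The closest dynamic model that we know is that of Koley and Singh \cite{KS}, who consider one uncoded cache with fetching, ageing and waiting costs. They solve the problem for a single content, obtaining a queue-length threshold, and give a Whittle index policy for a finite cache. Their model has no choice between BSs. None of these works determines the minimum total time of the Hetnet of \cite{CLHW} once requests may wait.

In this paper, we determine that minimum for every bound $D$ on the mean waiting time. As in \cite{CLHW}, links are point-to-point and delay caused by channel contention is not modeled. Our results are as follows.
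\begin{itemize}
\item Theorem~\ref{thm:main} gives the exact optimum and an optimal policy among all causal, adaptive and coded policies with \emph{per-file access}, in which a pico BS sends a user only functions of the requested file. Caching the most popular files stays optimal. The two regions of \cite{CLHW} become a nested sequence of regions, whose thresholds add up to the cost of one fetch. At $D=0$ we recover \cite[Theorem 1]{CLHW}. In a nondegenerate network, every $D>0$ gives a strictly smaller total time.
\item Corollary~\ref{cor:loc} extends the formula for the optimum to popularity that depends on location.
\item Theorem~\ref{thm:coded} drops per-file access. The same solution is then exactly optimal at $D=0$. For large $D$, the backhaul penalty is $\Gamma^2/(2\lambda_SD)+o(1/D)$ with the same explicit constant $\Gamma$ in both policy classes, where $\lambda_S$ is the request rate.
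\item Section~\ref{sec:num} shows that per-file access cannot be dropped from Theorem~\ref{thm:main}. We do not determine the unrestricted optimum at intermediate $D$.
\end{itemize}

The proofs use several known ideas. Splitting a set-up cost among demands is standard in primal-dual inventory theory \cite{LRS}. The optimality of caching popular independent files against coded caches, for a single request, appears in \cite{WLG}. The constant $\Gamma$ reflects the square-root rule of broadcast scheduling \cite{AW}, and its converse adapts the sliding-window entropy argument of \cite{JML}, which was applied to caching in \cite{HKD}. The main new step is a choice of backhaul shares that makes the cost rate equal in all queue states, combined with a sample-path entropy bound that makes these shares valid against adaptive coded policies.

\section{System Model}

The network is that of \cite{CLHW}. A macro BS covers a region $\cK$, which contains the disjoint coverage areas $\cK_1,\dots,\cK_L$ of $L$ pico BSs. The rest of $\cK$ is denoted by $\cK_0$. The macro BS holds $N$ files of equal size, and pico BS $l$ has a cache of size $C_l\in\{0,\dots,N\}$. Requests for the different files form independent Poisson processes in space and time, with intensity $p_n\lambda(d\xi)\,dt$ for file $n$. Here $p_1\ge\dots\ge p_N>0$, $\sum_np_n=1$ and $\lambda(\cK_l)>0$ for $l\ge1$. We write $\lambda_S=\lambda(\cK)$. Each request comes from a new user.

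Let $W$ be the bandwidth, and let $R_0(\xi)$, $R_l(\xi)$ and $B_l$ be the macro, pico and backhaul rates in file/sec/Hz. They are bounded and bounded away from zero. The air times of one file on the three kinds of link are
\[
c_0(\xi)=\frac1{WR_0(\xi)},\qquad c_l(\xi)=\frac1{WR_l(\xi)},\qquad b_l=\frac1{WB_l}.
\]
Except in Corollary~\ref{cor:loc}, we assume that there are no ties:
\begin{equation}\label{eq:ties}
\lambda\{\xi\in\cK_l:\ c_0(\xi)-\rho c_l(\xi)=\beta\}=0\quad\text{for all } l\ge1,\ \rho\in[0,1],\ \beta\in[0,b_l].
\end{equation}
With $\beta=(1-s)b_l$, this follows from the continuity assumption of \cite{CLHW}, read for all caching levels $s\in[0,1]$.

The files $X_1,\dots,X_N$ are independent uniform strings of $F$ bits, independent of the requests. Lengths and entropies are measured in units of $F$ bits. A \emph{policy} chooses the initial memory contents of the pico BSs and then performs operations of four types, finitely many in each bounded time interval.
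\begin{enumerate}
\item The macro BS sends a function of the files to a pending user.
\item The macro BS sends a function of the files to a pico BS, which appends it to its memory.
\item Pico BS $l$ sends a function of its memory to a pending user in $\cK_l$.
\item A pico BS replaces its memory by a function of that memory.
\end{enumerate}
A message is heard only by its addressee. If its length is $x$, it costs air time $xc_0(\xi)$, $xb_l$ or $xc_l(\xi)$ for types 1, 2 and 3, respectively. A user is pending from its arrival until its departure, and at departure it must be able to decode its file without error from the messages it has received. The operations, the encoding functions, the lengths and the departures may depend on all requests so far and on an independent random seed, but not on the values of the files. An arrival precedes any operation at the same instant.

Operations are charged their air time but take no clock time. Thus waiting means deliberate postponement of service, and queueing for the channel is left out, as it is in \cite{CLHW}. Also as in \cite{CLHW}, data being relayed does not occupy the cache: the memory of pico BS $l$ must have length at most $C_l$ only initially and after the operations of each instant are complete.

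A policy has \emph{per-file access} if every message of type 3 is a function of the file requested by its addressee. Such a policy may still mix files in the caches and on the backhaul.

\section{Problem Formulation}

Let $U_0(T)$ be the macro air time, including the backhaul, used in $[0,T]$. Let $U_l(T)$ be the air time used by pico BS $l$, and let $Q(t)$ be the number of pending users. The pico BSs transmit simultaneously while the macro BS is silent. The total time and the mean number of pending users of a policy are therefore
\[
\tau=\limsup_{T\to\infty}\frac1T\,\E\Big[U_0(T)+\max_{1\le l\le L}U_l(T)\Big],\qquad
q=\limsup_{T\to\infty}\frac1T\,\E\int_0^TQ(t)\,dt .
\]
In accordance with Little's law, we call $q/\lambda_S$ the mean waiting time.

\begin{Prob}[Optimal Caching, Association and Batching]\label{prob:main}
Given $D\ge0$, find
\[
\tau^*(D)=\inf\{\tau:\ \text{the policy has per-file access and } q\le\lambda_SD\}.
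\]
\end{Prob}

We denote the same infimum over all policies by $\tau^{\rm c}(D)$, so that $\tau^{\rm c}(D)\le\tau^*(D)$.

Let $\bar\rho_l$ be the essential supremum of $R_l/R_0$ on $\cK_l$. We call the network \emph{degenerate} if $C_l=N$ for all $l$, or if $\sum_l\bar\rho_l\le1$. In the first case the backhaul is never needed. In the second case the pico BSs are of no use even with free backhaul.

\section{Optimality Properties}

\subsection{Optimal Solution}

We put a price $\rho_l$ on the air time of pico BS $l$ and a price $\theta>0$ on waiting, where $\brho$ lies in the simplex $\Delta=\{\brho\ge0:\sum_{l=1}^L\rho_l=1\}$. We first solve the problem for fixed prices and then find the right prices. Define
\begin{gather*}
v_l(\xi)=c_0(\xi)-\rho_lc_l(\xi),\qquad \cA_l(\beta)=\{\xi\in\cK_l:v_l(\xi)>\beta\},\\
\varphi_{l,n}(\beta)=p_n\int_{\cK_l}\min\{v_l^+,\beta\}\,d\lambda\quad(\beta\ge0),\qquad \bar\theta=2\lambda_S\max_lb_l .
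\end{gather*}
Here $v_l(\xi)$ is the saving from serving location $\xi$ by its pico BS, before paying for the backhaul. The first lemma divides the cost of a fetch among the requests that share it.

\begin{Lem}\label{lem:shares}
Fix $l$, $n$, $\brho\in\Delta$ and $\theta>0$. There is a unique choice of $G=G_{l,n}\ge0$ and $\beta_k=\beta_{l,n,k}\ge0$, $k=0,1,\dots$, such that
\begin{equation}\label{eq:shares}
\sum_{k\ge0}\beta_k=b_l,\qquad \varphi_{l,n}(\beta_k)=(G-k\theta)^+\ \ (k\ge0),\qquad \beta_k=0\ \text{ if }k\ge1,\ k\theta\ge G.
\end{equation}
These numbers are continuous in $(\brho,\theta)$. They satisfy $\beta_0\ge\beta_1\ge\cdots$ and $G_{l,1}\ge\dots\ge G_{l,N}$. If $\theta\ge\bar\theta$, then $\beta_0=b_l$ and $G=\varphi_{l,n}(b_l)<\theta$.
\end{Lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

Call a positive integer $K$ \emph{admissible} for $(l,n)$ if $(K-1)\theta\le G_{l,n}\le K\theta$. There is either one admissible integer or two consecutive ones. A \emph{threshold policy} with prices $(\brho,\theta)$ operates as follows in each cell $l$.
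\begin{itemize}
\item The pico BS permanently caches files $1,\dots,C_l$. A request for one of these files is served at once, by the pico BS if $\xi\in\cA_l(0)$ and by the macro BS otherwise.
\item For each $n>C_l$, the pico BS collects a batch. A request for file $n$ that finds $k$ requests in the batch joins it if $\xi\in\cA_l(\beta_{l,n,k})$. Otherwise the macro BS serves it at once.
\item When the batch reaches its target size, the pico BS fetches file $n$ once, sends it to each member and discards it. Successive target sizes are drawn independently from a fixed distribution on the admissible integers, whose mean we denote by $\kappa_{l,n}$.
\end{itemize}
Requests from $\cK_0$ are served at once by the macro BS. Define
\begin{align}
\Psi(\brho)&=\int_{\cK_0}c_0\,d\lambda+\sum_{l=1}^L\int_{\cK_l}\min\{c_0,\rho_lc_l\}\,d\lambda,\nonumber\\
g(\brho,\theta)&=\Psi(\brho)+\sum_{l=1}^L\sum_{n>C_l}G_{l,n}.\label{eq:g}
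\end{align}

\begin{Lem}\label{lem:ach}
Under a threshold policy with prices $(\brho,\theta)$, each $U_l(T)/T$ converges in $L^1$ to a constant $u_l$. Hence $\tau=u_0+\max_{l\ge1}u_l$. Moreover,
\[
u_0+\sum_{l=1}^L\rho_lu_l+\theta q=g(\brho,\theta).
\]
\end{Lem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\begin{Lem}\label{lem:conv}
Let $\brho\in\Delta$ and $\theta>0$. Every policy with per-file access satisfies $\tau+\theta q\ge g(\brho,\theta)$. If $\theta\ge\bar\theta$, then every policy satisfies this inequality.
\end{Lem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\begin{Lem}\label{lem:prices}
Suppose that $D=0$, or that $D>0$ and the network is nondegenerate. Then some threshold policy satisfies
\begin{equation}\label{eq:cs}
\sum_{l=1}^L\rho_lu_l=\max_{l\ge1}u_l,\qquad q=\lambda_SD .
\end{equation}
For $D=0$ one can take $\theta=\bar\theta$.
\end{Lem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

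These lemmas give the solution to Problem~\ref{prob:main}.

\begin{Thm}\label{thm:main}
Assume \eqref{eq:ties}. For every $D\ge0$, the minimum total time over policies with per-file access is
\begin{equation}\label{eq:main}
\tau^*(D)=\sup_{\brho\in\Delta,\ \theta>0}\big\{g(\brho,\theta)-\theta\lambda_SD\big\},
\end{equation}
and it is attained by a threshold policy. Every threshold policy that satisfies \eqref{eq:cs} is optimal. The function $\tau^*$ is convex. It is constant if the network is degenerate, and strictly decreasing on $[0,\infty)$ otherwise.
\end{Thm}
\begin{IEEEproof}
By Lemma~\ref{lem:conv}, $\tau^*(D)$ is at least the supremum. By Lemma~\ref{lem:ach}, a threshold policy satisfying \eqref{eq:cs} is feasible and has $\tau=g(\brho,\theta)-\theta\lambda_SD$. It is therefore optimal, and \eqref{eq:main} holds in the cases covered by Lemma~\ref{lem:prices}. Using its prices at $D'<D$ gives $\tau^*(D')\ge\tau^*(D)+\theta\lambda_S(D-D')>\tau^*(D)$.

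In a degenerate network there is a $\brho\in\Delta$ with $\tau^*(0)\le\Psi(\brho)$. Indeed, if all $C_l=N$, take the prices for $D=0$. If $\sum_l\bar\rho_l\le1$, take $\rho_l\ge\bar\rho_l$ for all $l$, so that $\Psi(\brho)$ is the cost of serving everything from the macro BS. Letting $\theta\downarrow0$ shows that the supremum in \eqref{eq:main} is at least $\Psi(\brho)\ge\tau^*(0)\ge\tau^*(D)$. So \eqref{eq:main} holds, and the policy for $D=0$ is optimal for all $D$. Convexity follows from \eqref{eq:main}.
\end{IEEEproof}

\begin{Rem}[Nested Serving Regions]
The serving region for an uncached file grows as its batch fills:
\[
\cA_l(b_l)\subseteq\cA_l(\beta_{l,n,0})\subseteq\cA_l(\beta_{l,n,1})\subseteq\dots\subseteq\cA_l(0).
\]
At $D=0$ we have $\theta=\bar\theta$, every batch has size one, and only the two extreme regions remain:
\[
\cA_l(0)=\Big\{\frac{R_l}{R_0}>\rho_l\Big\},\qquad \cA_l(b_l)=\Big\{\frac{R_l}{R_0}-\frac{R_l}{B_l}>\rho_l\Big\}.
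\]
These are the regions of \cite[Theorem 1]{CLHW}. This policy is feasible for the problem in \cite{CLHW}, and the optimal solution there is a policy in our sense with $q=0$. Hence $\tau^*(0)$ is the optimal value in \cite{CLHW}.
\end{Rem}

\subsubsection{Homogeneous Scenario}
Call the network homogeneous if $C_l$, $b_l$ and the image of $\lambda|_{\cK_l}$ under $(c_0,c_l)$ do not depend on $l$. The price $1/L$ found in \cite{CLHW} then persists for all $D$.

\begin{Cor}\label{cor:hom}
In a homogeneous network, for every $D\ge0$, some optimal threshold policy has $\rho_l=1/L$ for all $l$. Its serving region for cached files is $\{R_l/R_0>1/L\}$.
\end{Cor}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\subsubsection{Location-Dependent Popularity}
When popularity varies over space, $G_{l,n}$ takes its place as the caching index.

\begin{Cor}\label{cor:loc}
Let the requests for file $n$ have intensity $\lambda_n(d\xi)\,dt$, where the $\lambda_n$ are arbitrary finite measures with sum $\lambda$. Do not assume \eqref{eq:ties}. Define $G_{l,n}$ with $\lambda_n$ in place of $p_n\lambda$, and let the inner sum in \eqref{eq:g} run over the $N-C_l$ smallest of $G_{l,1},\dots,G_{l,N}$. Then \eqref{eq:main} holds for every $D\ge0$.
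\end{Cor}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

\subsection{Impact of Waiting Time and Unrestricted Coding}

We return to common popularity. Apply Lemma~\ref{lem:prices} with $D=0$ to the network in which every cache has size $N$. Let $\brho^\infty$ be the resulting prices, so that $\tau_\infty=\Psi(\brho^\infty)$ is the minimum total time with full caches. At these prices, put
\[
\mu_l=\lambda(\cA_l(0)),\qquad \Gamma=\sum_{l=1}^L\sqrt{b_l\mu_l}\sum_{n>C_l}\sqrt{p_n}.
\]

\begin{Thm}\label{thm:coded}
Assume \eqref{eq:ties}. Then $\tau^{\rm c}(0)=\tau^*(0)$. For $D>0$,
\[
\tau_\infty+\frac{\Gamma^2-o(1)}{2\lambda_SD}\ \le\ \tau^{\rm c}(D)\ \le\ \tau^*(D)\ \le\ \tau_\infty+\frac{\Gamma^2}{2\lambda_SD},
\]
where $o(1)$ tends to zero as $D\to\infty$ with the network fixed.
\end{Thm}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

Thus, without waiting, no adaptive or coded policy improves on the solution of \cite{CLHW}. In that regime the cache size acts through the miss probability $\sum_{n>C_l}p_n$. For large $D$ it acts through $\sum_{n>C_l}\sqrt{p_n}$ instead.

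\section{Numerical Results}\label{sec:num}

We give two examples that can be checked by hand. Both have $L=1$, $C_1=0$ and $\cK_0=\emptyset$, so that $\rho_1=1$.

\emph{Growing regions.} Take $N=1$ and $\lambda_S=1$, and measure air times in units of $0.1$ sec. Let $c_0=3/2$ and $b_1=11/8$, and let $c_1$ be uniform on $[1/2,3/2]$ under $\lambda$. Then $v_1$ is uniform on $[0,1]$. Since $v_1<b_1$, the solution of \cite{CLHW} never uses the pico BS, and $\tau^*(0)=3/2$. We have $\varphi_{1,1}(\beta)=\beta-\beta^2/2$ on $[0,1]$. For $\theta=3/16$, the solution of \eqref{eq:shares} is
\[
(\beta_0,\beta_1,\beta_2)=(7/8,\ 3/8,\ 1/8),\qquad G=63/128 .
\]
Batches have size three, and the successive regions contain fractions $1/8$, $5/8$ and $7/8$ of the traffic. The three queue states have probabilities $35/47$, $7/47$ and $5/47$, so $q=17/47$. By Theorem~\ref{thm:main},
\[
\tau^*(17/47)=1+\frac{63}{128}-\frac3{16}\cdot\frac{17}{47}\approx1.424 .
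\]

\emph{Per-file access is needed in Theorem~\ref{thm:main}.} Take $N=2$, $p_1=p_2=1/2$, $c_0=2b_1$ and $c_1=b_1/50$. Then $v_1>b_1$, so \eqref{eq:ties} holds. For $\theta=\lambda_Sb_1/2$ we get $G_{1,1}=G_{1,2}=\lambda_Sb_1/2$. At $D=7/(11\lambda_S)$, equation \eqref{eq:main} gives $\tau^*(D)\ge\frac{15}{22}\lambda_Sb_1$.

Now consider the following policy, in which at most one user waits. Let $X$ be the file that this user wants and $X'$ the other file. Each fetched message is forwarded both to the waiting user and to the new user.
\begin{itemize}
\item State 0: nobody waits. The next user waits, which leads to state 1.
\item State 1: the waiting user knows nothing. The file of the next user is fetched. If it is $X$, both users leave. If it is $X'$, the new user leaves, which leads to state 2.
\item State 2: the waiting user knows $X'$. If the next user wants $X$, it is fetched and both leave. Otherwise $X\oplus X'$ is fetched. The old user leaves and the new user waits, which leads to state 3.
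\item State 3: the waiting user knows $X\oplus X'$. The file of the next user is fetched, and both users decode and leave.
\end{itemize}
The stationary probabilities of the four states are $4/11$, $4/11$, $2/11$ and $1/11$. Hence $q=7/11$, and fetches occur at rate $7\lambda_S/11$. Each user receives at most two messages. Therefore
\[
\tau^{\rm c}(D)\le\Big(\frac7{11}+\frac1{25}\Big)\lambda_Sb_1<\frac{15}{22}\lambda_Sb_1\le\tau^*(D).
\]
The gain comes from using waiting users as side-information stores, as in the butterfly example of network coding \cite{ACLY}.

\section*{Appendix A: Proof of Lemma~\ref{lem:shares}}

Write $\varphi=\varphi_{l,n}$ and $b=b_l$. The function $\varphi$ is continuous, with $0\le\varphi(\beta)\le\lambda_S\beta$. It is strictly increasing up to $\bar v=\operatorname{ess\,sup}v_l^+$ and constant afterwards.

Choose $\beta_0\in[0,b]$. The last two conditions in \eqref{eq:shares} force $G=\varphi(\beta_0)$, and they determine $\beta_k$ for $k\ge1$. Namely, $\beta_k=0$ if $k\theta\ge G$, and otherwise $\beta_k$ is the unique point of $(0,\bar v)$ with $\varphi(\beta_k)=G-k\theta$. This sequence is nonincreasing in $k$ and vanishes for $k>\lambda_Sb/\theta$. Each term is continuous and nondecreasing in $\beta_0$. So $\sum_k\beta_k$ increases continuously and strictly from $0$ to a value at least $b$, and it equals $b$ exactly once. If $\theta\ge\bar\theta$, then $G\le\lambda_Sb<\theta$, so $\beta_0=b$.

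Next we show that
\begin{equation}\label{eq:maxmin}
G=\max\Big\{\inf_{k\ge0}\,[\varphi(\gamma_k)+k\theta]:\ \gamma_k\ge0,\ \sum_k\gamma_k\le b\Big\}.
\end{equation}
The choice $\gamma=\beta$ gives the value $G$. A larger value would require $\gamma_k>\beta_k$ for all $k$ with $k\theta\le G$. These indices include all $k$ with $\beta_k>0$, so we would have $\sum_k\gamma_k>b$. This proves \eqref{eq:maxmin}. As $\varphi_{l,n}$ is nonincreasing in $n$, so is $G_{l,n}$.

Finally, let the prices converge to $(\brho,\theta)$ with $\theta>0$. The functions $\varphi$ then converge uniformly. If the limit is identically zero, then $G\to0$ and the shares eventually equal $(b,0,0,\dots)$, which is also the solution at the limit. Otherwise the limit vanishes only at $0$, so the third condition in \eqref{eq:shares} follows from the second. The solutions are bounded and are supported on a common finite set of indices. Every limit point thus solves \eqref{eq:shares}, and uniqueness gives continuity.

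\section*{Appendix B: Proof of Lemma~\ref{lem:ach}}

Fix $l$ and $n>C_l$, and let $a_k=p_n\lambda(\cA_l(\beta_k))$ be the joining rate in state $k$. It is nondecreasing in $k$. If $a_0=0$, the batch stays empty. Otherwise the batches form i.i.d. cycles with finite mean length. The renewal reward theorem shows that each $U_l(T)/T$ converges almost surely. The convergence also holds in $L^1$, because air time is bounded by a constant times the number of arrivals. The queues are bounded, so their time averages converge as well.

For an admissible $K$, \eqref{eq:shares} gives $\sum_{k<K}\beta_k=b_l$ and $\varphi_{l,n}(\beta_k)+k\theta=G_{l,n}$ for all $k<K$. We may therefore account for each fetch by charging $\beta_k$ to the request that joins in state $k$. With pico time weighted by $\rho_l$, a request that arrives in state $k$ then costs
\[
\min\{c_0,\rho_lc_l+\beta_k\}=\min\{c_0,\rho_lc_l\}+\min\{v_l^+,\beta_k\}.
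\]
In state $k$, the last term and the waiting cost together accrue at expected rate $\varphi_{l,n}(\beta_k)+k\theta=G_{l,n}$. This rate does not depend on $k$. A request for a cached file costs $\min\{c_0,\rho_lc_l\}$, and a request from $\cK_0$ costs $c_0$. Summing over files and cells gives $g(\brho,\theta)$.

\section*{Appendix C: Proof of Lemma~\ref{lem:conv}}

We may assume that $\tau$ and $q$ are finite. Then there are arbitrarily large $T$ with $\E Q(T)\le q+1$. Stop the policy at such a $T$, and let the macro BS send each pending user its file. This adds $O(1)$ expected air time. Since $\max_lU_l\ge\sum_l\rho_lU_l$, it suffices to prove for the stopped policy that
\begin{equation}\label{eq:goal}
\E\Big[U_0(T)+\sum_{l=1}^L\rho_lU_l(T)+\theta\int_0^TQ(t)\,dt\Big]\ge Tg(\brho,\theta).
\end{equation}
Each request from $\cK_0$ costs at least $c_0(\xi)$. We now fix a cell $l$.

\emph{Step 1: dividing information among the files.}
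All entropies are computed for a fixed realization of the requests and the seed, so only the files are random. Write $X_{<n}=(X_1,\dots,X_{n-1})$. Let $Z_t$ be the memory of the pico BS after the operations at time $t$. Let $Y_j$ be the $j$th backhaul message to this BS, and let $Z^j$ be the memory just before $Y_j$ is sent. Put
\[
y_n(t)=I(X_n;Z_t\mid X_{<n}),\qquad e_{j,n}=I(X_n;Y_j\mid Z^j,X_{<n}).
\]
The chain rule gives
\begin{equation}\label{eq:chain}
0\le y_n(t)\le1,\qquad \sum_ny_n(t)\le C_l,\qquad \sum_ne_{j,n}\le\text{length of }Y_j .
\end{equation}

Consider a request $i$ for file $n$ that arrives at time $t_i$. Let $\alpha_i$ and $x_i$ be the total lengths that it receives from the macro BS and the pico BS. Put $s_i=y_n(t_i-)$, and let $e_i$ be the sum of $e_{j,n}$ over the messages $Y_j$ sent while $i$ is pending.

Let $V$ denote what this user has received from the pico BS so far, and let $Z$ be the current memory. The quantity $I(X_n;Z,V\mid X_{<n})$ equals $s_i$ on arrival. Operations of types 1, 3 and 4 do not increase it. The message $Y_j$ increases it by
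\[
I(X_n;Y_j\mid Z^j,V,X_{<n})\le I(X_n,V;Y_j\mid Z^j,X_{<n})=e_{j,n}.
\]
The equality holds because $V$ is a function of $X_n$, and this is the only use of per-file access. At departure we thus have $I(X_n;V\mid X_{<n})\le\min\{x_i,s_i+e_i\}$. Since the user decodes $X_n$,
\begin{equation}\label{eq:decode}
\alpha_i+\min\{x_i,\ s_i+e_i\}\ge1 .
\end{equation}

\emph{Step 2: the cost of one request.}
Let $w=(1-\alpha_i)^+$, and evaluate $c_0,c_l,v_l$ at the location of the request. By \eqref{eq:decode}, $x_i\ge w$ and $e_i\ge(w-s_i)^+$. Also $c_0-v_l^+=\min\{c_0,\rho_lc_l\}$. For any $\beta\ge0$ it follows that
\begin{align}
c_0\alpha_i+\rho_lc_lx_i+\beta e_i
&\ge c_0-v_lw+\beta(w-s_i)^+\nonumber\\
&\ge\min\{c_0,\rho_lc_l\}+v_l^+(1-w)+\beta(w-s_i)^+\nonumber\\
&\ge\min\{c_0,\rho_lc_l\}+(1-s_i)\min\{v_l^+,\beta\}.\label{eq:one}
\end{align}

\emph{Step 3: paying for the backhaul.}
Let $Q_n(t)$ count the pending requests for file $n$ in the cell. Assign to request $i$ the share $\beta^{(i)}=\beta_{l,n,Q_n(t_i-)}$. List the requests for file $n$ that are pending when $Y_j$ is sent, in order of arrival. They found at least $0,1,2,\dots$ pending requests for this file. The shares are nonincreasing, so their shares sum to at most $b_l$. Therefore
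\[
\sum_i\beta^{(i)}e_i\le b_l\sum_j\sum_ne_{j,n},
\]
and by \eqref{eq:chain} the right side is at most the backhaul time of the cell.

\emph{Step 4: averaging.}
Sum \eqref{eq:one} over all requests with $\beta=\beta^{(i)}$. The processes $y_n(t-)$ and $Q_n(t-)$ are determined by the seed and the requests before $t$. By the compensation formula for Poisson processes, the contribution of the cell to the left side of \eqref{eq:goal} is at least
\[
T\int_{\cK_l}\min\{c_0,\rho_lc_l\}\,d\lambda+\E\int_0^T\sum_n\Big[(1-y_n(t))\,\varphi_{l,n}(\beta_{l,n,Q_n(t)})+\theta Q_n(t)\Big]dt .
\]
By \eqref{eq:shares}, $\varphi_{l,n}(\beta_{l,n,k})+k\theta\ge G_{l,n}$ for every $k$. The integrand is therefore at least
\[
\sum_n(1-y_n(t))G_{l,n}\ge\sum_{n>C_l}G_{l,n},
\]
where we used \eqref{eq:chain} and the ordering of the $G_{l,n}$. Summing over cells proves \eqref{eq:goal}.

\emph{Step 5: arbitrary policies when $\theta\ge\bar\theta$.}
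Redefine $e_i$ as the total length of the backhaul messages to the cell that are sent while $i$ is pending. Then \eqref{eq:decode} holds without per-file access. Assign the share $b_l$ to each request that finds no pending user in the cell, and the share $0$ to all others. At most one request with share $b_l$ is pending at a time, so $\sum_i\beta^{(i)}e_i$ is again at most the backhaul time.

Now repeat Step 4, recalling that $G_{l,n}=\varphi_{l,n}(b_l)$. When the cell is empty, the integrand is $\sum_n(1-y_n(t))G_{l,n}$. Otherwise it is at least $\theta\ge\lambda_Sb_l\ge\sum_nG_{l,n}$. So \eqref{eq:goal} follows as before.

\section*{Appendix D: Proofs of Lemma~\ref{lem:prices} and Corollary~\ref{cor:hom}}

Let $\mathcal U(\brho,\theta)$ be the set of vectors $(u_1,\dots,u_L,q)$ of the threshold policies with prices $(\brho,\theta)$.

\emph{Step 1: $\mathcal U$ has convex values and a closed graph.}
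Fix $l$ and $n>C_l$, and let $a_k$ be as in Appendix B. The possible means of the target size are the numbers $\kappa\ge1$ with
\[
(\lceil\kappa\rceil-1)\theta\le G\le\lfloor\kappa\rfloor\theta .
\]
This condition is closed in $(\brho,\theta,\kappa)$ and bounds $\kappa$ locally. The target exceeds $k$ with probability $\omega_k=\min\{1,(\kappa-k)^+\}$. If $a_0>0$, the fraction of time in state $k$ is
\[
\pi_k=\frac{\omega_k/a_k}{\sum_j\omega_j/a_j}.
\]
If $a_0=0$, then $\pi_0=1$. The file contributes $\sum_kk\pi_k$ to $q$ and $\sum_k\pi_kp_n\int_{\cA_l(\beta_k)}c_l\,d\lambda$ to $u_l$. A cached file $n$ contributes $p_n\int_{\cA_l(0)}c_l\,d\lambda$ to $u_l$. As $\kappa$ moves between consecutive integers, $\pi$ traces a line segment. So $\mathcal U(\brho,\theta)$ is a sum of segments and points, and it is nonempty and convex.

By \eqref{eq:ties} and Lemma~\ref{lem:shares}, the $a_k$ and these integrals are continuous in the prices. Thus $\pi$ is continuous wherever $a_0>0$. Consider a point with $a_0=0$, and let $\bar v$ be as in Appendix A. If $\bar v>0$, then $\beta_1<\bar v$, so $a_k\ge a_1>0$ for all $k\ge1$, and $\pi_0\to1$ as the point is approached. If $\bar v=0$, then $G<\theta$ and $\kappa=1$ nearby, so $\pi_0=1$. Hence $\pi$ is continuous in all cases, and the graph is closed.

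\emph{Step 2: a fixed point.}
Fix $\varepsilon\in(0,\bar\theta]$, and take a compact box containing all values of $\mathcal U$ on $\Delta\times[\varepsilon,\bar\theta]$. On the product of these sets, consider
\[
(\brho,\theta,(u,q))\ \mapsto\ \operatorname*{arg\,max}_{\brho'\in\Delta}\sum_l\rho_l'u_l\ \times\ \operatorname*{arg\,max}_{\theta'\in[\varepsilon,\bar\theta]}\theta'(q-\lambda_SD)\ \times\ \mathcal U(\brho,\theta).
\]
Kakutani's theorem states that a correspondence from a nonempty compact convex subset of $\mathbb R^d$ to itself, with nonempty convex values and a closed graph, has a fixed point. A fixed point here is a threshold policy that satisfies the first condition in \eqref{eq:cs}. It has $q\le\lambda_SD$, since otherwise $\theta=\bar\theta$, which forces $q=0$. It has $q=\lambda_SD$ unless $\theta=\varepsilon$. For $D=0$, taking $\varepsilon=\bar\theta$ completes the proof.

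\emph{Step 3: the price of waiting stays positive.}
Let $D>0$ and let the network be nondegenerate. Suppose that there are fixed points with $\theta=\varepsilon$ along a sequence $\varepsilon\to0$. Passing to a subsequence, let $\brho\to\brho^0$.

We claim that some cell $l$ with $C_l<N$ has $\lambda(\cA_l(0))>0$ at $\brho^0$. Since $\sum_l\bar\rho_l>1$, some cell $m$ has $\rho_m^0<\bar\rho_m$, and so $\lambda(\cA_m(0))>0$ at $\brho^0$. If $C_m<N$, the claim holds. Otherwise $u_m$ stays bounded away from zero. Take any $l$ with $C_l<N$. If $\lambda(\cA_l(0))=0$ at $\brho^0$, then $u_l\to0$ by \eqref{eq:ties}. The first condition in \eqref{eq:cs} then forces $\rho_l=0$ for small $\varepsilon$. But $\rho_l^0=0$ gives $\cA_l(0)=\cK_l$, a contradiction. This proves the claim.

Consider file $N$ in this cell. We show that $\beta_0\to0$. Otherwise $G=\varphi_{l,N}(\beta_0)\ge\eta$ along a subsequence, for some $\eta>0$. By \eqref{eq:shares}, $\beta_k\ge\eta/(2\lambda_S)$ for all $k\le\eta/(2\varepsilon)$, which contradicts $\sum_k\beta_k=b_l$ for small $\varepsilon$.

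It follows that $a_0$ stays bounded away from zero and that $\kappa\ge b_l/\beta_0\to\infty$. Since $a_0\le a_k\le\lambda_S$,
\[
q\ge\sum_kk\pi_k\ge\frac{a_0}{\lambda_S}\cdot\frac{\lfloor\kappa\rfloor-1}2\to\infty .
\]
This contradicts $q\le\lambda_SD$. So for small $\varepsilon$ a fixed point has $\theta>\varepsilon$, and Lemma~\ref{lem:prices} follows.

For Corollary~\ref{cor:hom}, repeat the argument with $\rho_l=1/L$ held fixed and with the same $\kappa_{l,n}$ in all cells. The loads $u_1,\dots,u_L$ are equal, so the first condition in \eqref{eq:cs} holds automatically. The claim in Step 3 is immediate, because nondegeneracy now means $C_l<N$ and $\bar\rho_l>1/L$. In a degenerate network, the policy for $D=0$ is optimal for all $D$.

\section*{Appendix E: Proof of Corollary~\ref{cor:loc}}

For given prices, renumber the files in each cell in decreasing order of $G_{l,n}$, and define threshold policies with this numbering. Appendices A--C do not use \eqref{eq:ties}, and they use common popularity only to order the $G_{l,n}$. Hence Lemmas~\ref{lem:ach} and~\ref{lem:conv} remain valid, and $\tau^*(D)$ is at least the supremum in \eqref{eq:main}.

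Let $\mathcal V$ be the convex hull of the vectors $(u_0,\dots,u_L,q)$ of all threshold policies. Every point of $\mathcal V$ is achieved by time sharing. In round $m$, run each of the finitely many policies involved for $m$ times its weight. At each switch, serve the pending users from the macro BS and reload the caches. There are $O(\sqrt T)$ switches in $[0,T]$, each of bounded cost. So the normalized air times converge in $L^1$ to the required averages, and $q$ equals the required average.

Let $D>0$. Since $\mathcal V$ contains points with $q=0$, Slater's condition holds for minimizing $u_0+f$ over $\mathcal V\times\mathbb R$ subject to $u_l\le f$ for $l\ge1$ and $q\le\lambda_SD$. By Lagrange duality,
\[
\tau^*(D)\le\max_{\brho\in\Delta,\ \theta\ge0}\Big\{\inf_{\mathcal V}\Big[u_0+\sum_l\rho_lu_l+\theta q\Big]-\theta\lambda_SD\Big\}.
\]
By Lemma~\ref{lem:ach}, the inner infimum is at most $g(\brho,\theta)$ for $\theta>0$. For $\theta=0$ it is at most $\liminf_{\theta'\downarrow0}g(\brho,\theta')$. This proves \eqref{eq:main}. For $D=0$, apply the same argument to the threshold policies with $\theta=\bar\theta$. They all have $q=0$, so the constraint on $q$ can be omitted, and we obtain $\tau^*(0)\le\sup_{\brho}g(\brho,\bar\theta)$.

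\section*{Appendix F: Proof of Theorem~\ref{thm:coded}}

By Lemmas~\ref{lem:ach} and~\ref{lem:prices} and Theorem~\ref{thm:main}, $\tau^*(0)=g(\brho,\bar\theta)$ for some $\brho$. The second part of Lemma~\ref{lem:conv} then gives $\tau^{\rm c}(0)=\tau^*(0)$. From now on the pico prices are $\brho^\infty$.

\emph{Upper bound.}
Associate all requests from $\cA_l(0)$ with pico BS $l$, and all others with the macro BS. Apart from the backhaul, the total time is $\tau_\infty$. Cache the most popular files. If $\Gamma=0$, no backhaul is used. Otherwise, for $n>C_l$ and $\mu_l>0$, use batches of size
\[
K_{l,n}=\Big\lceil 2\lambda_SD\sqrt{b_l\mu_lp_n}\,/\,\Gamma\Big\rceil .
\]
Each batch occupancy is uniform on $\{0,\dots,K_{l,n}-1\}$, so $q=\sum(K_{l,n}-1)/2\le\lambda_SD$. The backhaul time is $\sum b_l\mu_lp_n/K_{l,n}\le\Gamma^2/(2\lambda_SD)$.

\emph{Lower bound.}
Fix $\varepsilon>0$, and define $\Gamma_\varepsilon$ as $\Gamma$ with $\lambda(\cA_l(\varepsilon))$ in place of $\mu_l$. We shall prove that, as $\theta\to0$ and uniformly over all policies,
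\begin{equation}\label{eq:asy}
\tau+\theta q\ge\tau_\infty+\sqrt{2\theta}\,\Gamma_\varepsilon-O(\theta^{2/3}).
\end{equation}
If $\Gamma_\varepsilon>0$, choosing $\theta=\Gamma_\varepsilon^2/(2\lambda_S^2D^2)$ gives $\tau^{\rm c}(D)\ge\tau_\infty+\Gamma_\varepsilon^2/(2\lambda_SD)-O(D^{-4/3})$. Since $\Gamma_\varepsilon\uparrow\Gamma$ as $\varepsilon\downarrow0$, the theorem follows when $\Gamma>0$. If $\Gamma=0$, let $\theta\to0$ in \eqref{eq:asy}.

\emph{Step 1: reduction to a stationary policy.}
Assume that $\tau$ and $q$ are finite. Stop the policy at a time $T$ as in Appendix C, reload the initial memories over the backhaul, and repeat with fresh seeds. Do this on the whole time axis with a uniformly random phase. The resulting system is jointly stationary with the Poisson requests. Its priced cost per second, which weights macro time by $1$, pico time by $\rho_l^\infty$ and waiting by $\theta$, is at most $\tau+\theta q+o(1)$ as $T\to\infty$. It suffices to bound this priced cost from below.

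Use $\alpha_i$ and $x_i$ as in Appendix C, and put $\alpha_i'=\min\{\alpha_i,1\}$. Since $\alpha_i+x_i\ge1$, the messages to a user in $\cK_l$ have priced cost at least
\begin{equation}\label{eq:access}
\min\{c_0,\rho_l^\infty c_l\}+v_l^+\alpha_i' .
\end{equation}
The first terms, together with the requests from $\cK_0$, contribute $\tau_\infty$. Fix a cell with $\mu=\lambda(\cA_l(\varepsilon))>0$, and write $b=b_l$. Let $r$ be its backhaul traffic in files per second, and let $q_n$ be its mean number of pending requests for file $n$. Let $\bar\alpha_n$ be the expected sum per second of $\alpha_i'$ over the requests for file $n$ from $\cA_l(\varepsilon)$. By \eqref{eq:access}, it remains to show that
\begin{equation}\label{eq:cell}
br+\sum_n(\varepsilon\bar\alpha_n+\theta q_n)\ge\sum_{n>C_l}\sqrt{2\theta b\mu p_n}-O(\theta^{2/3}).
\end{equation}

\emph{Step 2: entropy of a sliding window.}
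For $t\le t'$, let $O_{t,t'}$ consist of $Z_t$ and the backhaul messages to the cell in $(t,t']$. It determines everything that the pico BS stores or sends in that interval. For $1\le n\le N+1$, put
\[
h_n(s)=\E H(O_{0,s}\mid X_{<n}),
\]
where the entropy is over the files and the expectation is over the requests, seeds and phase. Each $h_n$ is nondecreasing, $h_{N+1}=0$, $h_1(0)\le C_l$ and $h_1(s)-h_1(0)\le rs$.

For $0<\delta\le s$, each of $O_{0,s}$ and $O_{\delta,s+\delta}$ determines $O_{\delta,s}$, and together they determine $O_{0,s+\delta}$. Submodularity of entropy and stationarity give $2h_n(s)\ge h_n(s-\delta)+h_n(s+\delta)$. Being nondecreasing and midpoint concave, $h_n$ is concave. So $(h_n(s)-h_n(0))/s$ is nonincreasing, and hence
\[
\Lambda_n(S)=\frac2{S^2}\int_0^S\big(h_n(s)-h_n(0)\big)\,ds
\]
is nonincreasing in $S$. Also $\Lambda_1\le r$ and $\Lambda_{N+1}=0$.

Set $S_n=\sqrt{2b/(\theta\mu p_n)}$, which is nondecreasing in $n$. Set $y_n=h_n(0)-h_{n+1}(0)$, so that $y_n\in[0,1]$ and $\sum_ny_n\le C_l$. Define
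\[
J_n=\int_0^{S_n}H(X_n\mid O_{0,s},X_{<n})\,ds\ \in[0,S_n].
\]
The integrand has expectation $1-h_n(s)+h_{n+1}(s)$. As $\theta\mu p_n=2b/S_n^2$,
\begin{align}
\sum_n\theta\mu p_n\E J_n
&=\sum_n\frac{2b}{S_n}(1-y_n)-b\sum_n\big[\Lambda_n(S_n)-\Lambda_{n+1}(S_n)\big]\nonumber\\
&\ge\sum_{n>C_l}\sqrt{2\theta b\mu p_n}-br .\label{eq:window}
\end{align}
For the inequality, note that $2b/S_n$ is nonincreasing in $n$. Also $\Lambda_{n+1}(S_n)\ge\Lambda_{n+1}(S_{n+1})$ for $n<N$, so the second sum is at most $\Lambda_1(S_1)\le r$.

\emph{Step 3: comparison with actual waiting times.}
Let $\delta=\theta^{-1/3}$. Consider a request $i$ for file $n$ from $\cA_l(\varepsilon)$ that arrives in $(0,\delta]$ and waits for time $d_i$. For $s\ge\delta+d_i$, the file $X_n$ is determined by $O_{0,s}$ and the macro messages to this user. So $H(X_n\mid O_{0,s},X_{<n})\le\alpha_i'$ for such $s$, and
\[
J_n\le\delta+d_i+S_n\alpha_i' .
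\]
The number $M$ of these requests is Poisson with mean $\mu p_n\delta$, so $\E(\mu p_n\delta-M)^+\le\sqrt{\mu p_n\delta}$. On every sample path,
\[
\mu p_n\delta\,J_n\le MJ_n+S_n(\mu p_n\delta-M)^+\le\sum_i(\delta+d_i+S_n\alpha_i')+S_n(\mu p_n\delta-M)^+ .
\]
Stationarity and Little's law give $\E\sum_i\alpha_i'=\delta\bar\alpha_n$ and $\E\sum_id_i\le\delta q_n$. Taking expectations and multiplying by $\theta/\delta$, we obtain
\[
\theta\mu p_n\E J_n\le\theta q_n+\theta S_n\bar\alpha_n+\theta\mu p_n\delta+\theta S_n\sqrt{\mu p_n/\delta}.
\]
The last two terms are $O(\theta^{2/3})$, and $\theta S_n\le\varepsilon$ for small $\theta$. Neither estimate depends on the policy. Combining this with \eqref{eq:window} proves \eqref{eq:cell}, and summing over cells proves \eqref{eq:asy}.

\end{document}
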